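# Gentle State Tomography at the Destructive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of an unknown quantum state from copies measured one at a time, when every copy must be handed back within trace distance $\alpha$ of its original state. Known minimax bounds charge a multiplicative factor $d/\alpha^2$ for this requirement. We show that the charge becomes additive once the requirement may fail with a very small probability. Our protocol learns a rank-$r$ state in dimension $d$ to accuracy $\varepsilon$ from $O(dr^2/\varepsilon^2)+\widetilde O(dr^2/\alpha^2)$ copies. It therefore attains the rate of destructive single-copy tomography while moving each copy by only $\widetilde O(\varepsilon)$. A lower bound against all adaptive protocols shows that, for general states, this disturbance cannot be reduced by more than logarithmic factors. For pure states, we prove that the copy complexity is $\widetilde\Theta(d/\varepsilon^2+d/\alpha^2)$ and attain it with measurements that keep every copy pure.

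## 1 Introduction

Tomography usually destroys the copies it measures. This is a problem when the same copies are needed later in a computation or an experiment. Aaronson and Rothblum (2019) call a measurement *$\alpha$-gentle* if, conditioned on its outcome, the state moves by at most $\alpha$. Butucea, Johannes and Stein (2025, 2026a, 2026b) determined the statistical price of measuring each copy gently. Their rate for rank-$r$ states corresponds to about $d^2r^2/(\alpha^2\varepsilon^2)$ copies for trace error $\varepsilon$. Destructive single-copy measurements need only $O(dr^2/\varepsilon^2)$.

Those results require each measurement to be gentle on every candidate state and for every outcome. The copies, however, are in one particular state. We ask whether the price remains when the requirement is that, whatever this state is, all copies survive with probability $1-\delta$. The difficulty is circular. Whether a strong measurement is gentle depends on the state, and the state is learned quickly only through strong measurements.

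We resolve this with a measurement whose disturbance is its strength times the error of the current estimate. When the error halves, the strength can double. Every halving then costs the same number of copies.

**Key Contributions**

- We give a protocol that is gentle on all states and learns rank-$r$ states from
$$O\!\left(\frac{dr^2}{\varepsilon^2}+\frac{dr^2}{\alpha^2}\log^4\frac{d}{\alpha\delta}\right)$$
copies (Theorem 4.2). For $\varepsilon\le\alpha$, this saves a factor $d/\alpha^2$, up to logarithms.
- We prove that general states require $\Omega(d^3/(\alpha\varepsilon\log d))$ copies (Theorem 4.4). Thus, up to logarithms, gentleness is free exactly when $\alpha\gtrsim\varepsilon$.
- For pure states, we attain the upper bound with one Kraus operator per outcome, and prove a matching $\Omega(d/\alpha^2)$ bound for $d\gtrsim\log(1/\alpha)$ (Theorems 5.1 and 5.3).
- We extend the protocol to structured families of pure states, with metric entropy in place of dimension.

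## 2 Related Works

**Gentle Measurements**
Aaronson and Rothblum (2019) relate gentleness to differential privacy, and also consider gentleness that fails with small probability. Their measurements act jointly on many copies, as do those of Bennett, Harrow and Lloyd (2006). The closest work is that of Butucea, Johannes and Stein on single-copy measurements with $\delta=0$. They obtain $\Theta(1/(\alpha^2\varepsilon^2))$ copies for qubits (2025), and a penalty $d/\alpha^2$ for certification (2026a) and for estimation in Frobenius norm (2026b). Our results do not contradict their lower bounds, because we allow $\delta>0$.

**Tomography and Disturbance**
Guţă et al. (2020) analyze the destructive estimator that we use. Chen et al. (2023) prove that adaptive single-copy tomography of general states needs $\Omega(d^3/\varepsilon^2)$ copies. See Nayak and Zhou (2026) for low rank. Banaszek (2001) gives the trade-off between information and disturbance for one copy of a random pure state. Lumbreras, Terekhov and Tomamichel (2024) learn pure states with small cumulative disturbance, which allows individual copies to be destroyed.

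**Learning under Unknown Constraints**
Hutchinson, Turan and Alizadeh (2024) and Sridharan and Yoo (2024) satisfy an unknown linear constraint by scaling a proposed action toward a safe one. The scale is governed by the ratio of the safety margin to a confidence width. We use this rule to set the strength of a measurement.

## 3 Setup and Preliminary

Let $d\ge2$, and let $\mathcal S_r$ be the set of states on $\mathbb C^d$ of rank at most $r$. Write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

An *instrument* is a family of completely positive maps $\Phi_y$ whose sum preserves trace. On input $\rho$, outcome $y$ has probability $\operatorname{tr}\Phi_y(\rho)=\operatorname{tr}(E_y\rho)$, where $E_y=\Phi_y^*(I)$. For continuous outcomes, sums are integrals against a base measure and probabilities are densities.

A protocol on $n$ copies of an unknown state $\rho$ runs as follows. For $t=1,\dots,n$:

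- *The learner chooses an instrument, using earlier outcomes and its own randomness.*
- *It applies the instrument to copy $t$ and records the outcome $y_t$.*
- *It returns the copy, now in state $\rho_t=\Phi_{y_t}(\rho)/\operatorname{tr}\Phi_{y_t}(\rho)$.*

The learner then outputs a state $\hat\rho$. The *transcript* consists of its randomness and the outcomes.

**Definition 3.1.** A protocol is *$(\alpha,\delta)$-gentle on $\mathcal S$* if $\Pr(\max_tD(\rho_t,\rho)>\alpha)\le\delta$ for every $\rho\in\mathcal S$. It has *accuracy $\varepsilon$ on $\mathcal S$* if $\mathbb E\,D(\hat\rho,\rho)^2\le\varepsilon^2$ for every $\rho\in\mathcal S$.

### 3.1 Additional Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\alpha,\varepsilon,\delta\le1/2$ and
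$$L=C_L\log\frac{d}{\alpha\delta},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad \eta_j=2^{-j},$$
where $C_L$ is a sufficiently large absolute constant. Tildes in $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$.

### 3.2 The Uniform Measurement

The uniform measurement on a state $\tau$ outputs a unit vector $v$ with density $d\,v^\dagger\tau v$ relative to the uniform distribution. From $m$ independent outcomes, form
$$T=\frac{d+1}{m}\sum_{i=1}^m v_iv_i^\dagger-I .$$
The following estimates are standard (Guţă et al., 2020).

**Lemma 3.2.** Let $x\ge1$ and let $u$ be a unit vector. Each of the following holds with probability at least $1-e^{-x}$:
$$|u^\dagger(T-\tau)u|\le C\Big(\sqrt{\tfrac xm}+\tfrac xm\Big),\qquad \|T-\tau\|\le C\Big(\sqrt{\tfrac{d+x}m}+\tfrac{d+x}m\Big).$$

## 4 Main Results

### 4.1 Algorithm and Upper Bound

For a state $\sigma$ and a strength $\lambda\in(0,1]$, let $\mathsf M(\sigma,\lambda)$ be the instrument
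$$\Phi_v(\rho)=(1-\lambda)\rho+\lambda\,d\,(v^\dagger\rho v)\,\sigma ,$$
with the uniform distribution on unit vectors as base measure. With probability $\lambda$, it measures the copy and replaces it by $\sigma$. Otherwise it leaves the copy alone and reports a random vector. As in randomized response (Warner, 1965), the outcome does not include which branch was taken.

The outcome is distributed as a uniform measurement of $\lambda\rho+(1-\lambda)I/d$. Hence
$$\widetilde\rho=\lambda^{-1}\big(T-(1-\lambda)I/d\big)\tag{1}$$
is unbiased for $\rho$, and its error scales as $1/\lambda$. The disturbance scales as $\lambda D(\sigma,\rho)$.

**Proposition 4.1.** The instrument $\mathsf M(\sigma,\lambda)$ always moves $\rho$ by at most $D(\sigma,\rho)$. With probability at least $1-4e^{-L/2}$, it moves $\rho$ by at most $\lambda L\,D(\sigma,\rho)$.

The algorithm maintains a radius $\eta_j$ that bounds $D(\sigma_j,\rho)$ and picks the strength accordingly.

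> **Algorithm 1: Gentle Tomography**
>
> 1. Set $m=\lceil Cdr^2L^3/\alpha^2\rceil$ and $m'=\lceil Cdr^2/\varepsilon^2\rceil$. Let $\sigma_0$ be any state.
> 2. For $j=1,\dots,J$:
>    - Measure $m$ copies with $\mathsf M(\sigma_{j-1},\lambda_j)$, where $\lambda_j=\alpha/(L\eta_{j-1})$.
>    - Form $\widetilde\rho_j$ by (1). Let $\sigma_j\in\mathcal S_r$ minimize $\|\widetilde\rho_j-\sigma_j\|$.
>    - If $\|\widetilde\rho_j-\sigma_j\|>\eta_j/(2r)$, output $\sigma_j$ and stop, leaving the other copies untouched.
> 3. Measure $m'$ copies with $\mathsf M(\sigma_J,1)$. Output the state in $\mathcal S_r$ nearest to $T$ in operator norm.

**Theorem 4.2.** Let $0<\delta\le\varepsilon^2$. Algorithm 1 is $(\alpha,\delta)$-gentle on all states, has accuracy $\varepsilon$ on $\mathcal S_r$, and uses
$$n\le C\,dr^2\Big(\frac1{\varepsilon^2}+\frac{L^4}{\alpha^2}\Big)$$
copies. In particular, $n=O(dr^2/\varepsilon^2)$ whenever $\alpha\ge L^2\varepsilon$.

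**Remark.** Gentleness holds even if the rank assumption is wrong. One could also reach Step 3 by running an existing gentle estimator to accuracy $\alpha$. That would take about $d^2r^2/\alpha^4$ copies, where Step 2 takes $\widetilde O(dr^2/\alpha^2)$.

**Which Features Are Needed.** The algorithm is adaptive, has $\delta>0$, and uses several Kraus operators per outcome. For mixed states, removing any one of these features restores a multiplicative price.

**Proposition 4.3.** Let $d=2$, $\varepsilon\le1/32$ and $\delta\le1/(12n)$. Suppose a protocol is $(\alpha,\delta)$-gentle and has accuracy $\varepsilon$ on all states. Then $n\ge c/(\alpha^2\varepsilon^2)$ in each of these cases:

1. Every outcome has a single Kraus operator.
2. $\delta=0$.
3. The instruments are chosen before any outcome is seen.

### 4.2 Lower Bound

The next bound holds for all adaptive protocols and all instruments. It needs only a bound on the mean square disturbance.

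**Theorem 4.4.** Let $2\le r\le d$ and $\varepsilon\le c$. Suppose a protocol has accuracy $\varepsilon$ on $\mathcal S_r$, and $\mathbb E\,D(\rho_t,\rho)^2\le\alpha^2$ for every $t$ and every $\rho\in\mathcal S_r$. Then
$$n\ge\frac{c\,r^3}{\alpha\,\varepsilon\log r}.$$

The proof uses integration by parts against the posterior, as in score attacks on private estimators (Cai, Wang and Zhang, 2023). This shows that a gentle instrument is close to the identity on the subspace about which little has been learned. Such an instrument gains little information there, so the subspace shrinks slowly.

**Corollary 4.5.** Let $r=d\ge C$, $\varepsilon\le c$ and $0<\delta\le\min(\alpha,\varepsilon)^2$. If $\alpha\ge L^2\varepsilon$, then $(\alpha,\delta)$-gentle tomography takes $\Theta(d^3/\varepsilon^2)$ copies. Conversely, a protocol using $Kd^3/\varepsilon^2$ copies must have $\alpha\ge c\varepsilon/(K\log d)$.

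*Proof.* The first claim follows from Theorem 4.2 and the $\Omega(d^3/\varepsilon^2)$ bound of Chen et al. (2023). For the second, gentleness gives $\mathbb E\,D(\rho_t,\rho)^2\le2\alpha^2$, so Theorem 4.4 applies. ∎

## 5 Example: Pure States

### 5.1 Measurements That Preserve Purity

For pure states, no unrecorded branch is needed. Given a unit vector $u$, consider the Kraus operators
$$A_g=\frac{I+\lambda\,ug^\dagger}{\sqrt{1+\lambda^2}},\tag{2}$$
with the standard complex Gaussian on $g\in\mathbb C^d$ as base measure. The outcome $g$ is a noisy multiple of $\rho u$, and the state $uu^\dagger$ is left unchanged. We use these outcomes to run the noisy power method (Hardt and Price, 2014).

**Theorem 5.1.** For $\delta>0$, there is a protocol with one Kraus operator per outcome that is $(\alpha,\delta)$-gentle and has accuracy $\varepsilon$ on $\mathcal S_1$. It uses $n\le Cd(\varepsilon^{-2}+L^4\alpha^{-2})$ copies.

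### 5.2 A Matching Lower Bound

Gentleness on all states forces outcome probabilities to be nearly independent of the state (Aaronson and Rothblum, 2019). An adaptive instrument need only be gentle on the states that remain plausible, which may be exponentially few. The following lemma handles such sets. For $x\sim N(0,I_d)$ in $\mathbb R^d$, write $\psi_x=xx^\top/\|x\|^2$.

**Lemma 5.2.** Let $d\ge C$ and $\gamma=e^{-c_0d}$, where $c_0>0$ is a sufficiently small absolute constant. For a completely positive map $\Phi$, put $p(x)=\operatorname{tr}\Phi(\psi_x)$ and $e(x)=\|\Phi(\psi_x)-p(x)\psi_x\|_1$. There is $q\in[0,\max p]$ such that
$$|p(x)-q|\le1152\,e(x)$$
outside a set of Gaussian measure at most $4\gamma$.

**Theorem 5.3.** Let $\alpha\le c$, $\varepsilon\le1/4$, $d\ge C\log(1/\alpha)$ and $\delta\le\alpha^4/d$. Every protocol that is $(\alpha,\delta)$-gentle and has accuracy $\varepsilon$ on $\mathcal S_1$ uses
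$$n\ge c\,d\,(\varepsilon^{-2}+\alpha^{-2})$$
copies.

## 6 Extensions

The dimension enters Algorithm 1 only through estimation, so it can be replaced by the size of the model.

**Corollary 6.1.** Let $\mathcal C$ be a set of pure states with a $\min(\alpha,\varepsilon)/12$-net of $N\ge3$ pure states. Define $L$ with $\log N$ in place of $d$. There is a protocol that is $(\alpha,\delta)$-gentle and has accuracy $\varepsilon$ on $\mathcal C$, using $C\log N\,(\varepsilon^{-2}+L^4\alpha^{-2})$ copies.

For states prepared by $G$ two-qubit gates, $\log N$ is $G$ times logarithmic factors (Zhao et al., 2024). Up to logarithms, these states can therefore be learned gently from $G/\varepsilon^2+G/\alpha^2$ copies.

## 7 Discussion and Future Work

We showed that the price of gentleness in single-copy tomography is additive. Up to logarithms, we determined the copy complexity for pure states, and the threshold at which the price disappears for general states.

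Two cases remain open. For large rank and $\alpha\ll\varepsilon$, our bounds do not match. For $1\ll r\ll d$, we do not prove that the threshold $\alpha\approx\varepsilon$ is optimal. We also have not optimized the logarithmic factors.

## A Proofs from Section 3: Setup

**Proof of Lemma 3.2.** For uniform $v$ and a unit vector $u$,
$$\mathbb E|u^\dagger v|^{2k}=\frac{k!}{d(d+1)\cdots(d+k-1)}.\tag{3}$$
By convexity, the right side also bounds $\mathbb E(v^\dagger\tau v)^k$ for every state $\tau$.

Under the density $d\,v^\dagger\tau v$, we have $\mathbb E\,vv^\dagger=(I+\tau)/(d+1)$, so $\mathbb ET=\tau$. By Hölder's inequality and (3), the $k$th moment of $(d+1)|u^\dagger v|^2$ under this density is at most $(k+1)!$. Bernstein's inequality gives the first bound. A union bound over a $1/4$-net of the sphere, of size $9^{2d}$, gives the second. ∎

## B Proofs from Section 4: Main Results

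### B.1 Proofs of Upper Bounds

**Proof of Proposition 4.1.** Let $\xi=d\,v^\dagger\rho v$. The returned state is at distance
$$\frac{\lambda\xi}{1-\lambda+\lambda\xi}\,D(\sigma,\rho)$$
from $\rho$. The fraction is at most one and is nondecreasing in $\xi$. Since $L\ge1$, it is at most $\lambda L$ when $\xi\le L$.

On $\{\xi>L\}$, the outcome density $1-\lambda+\lambda\xi$ is at most $\xi$. Under the uniform distribution, (3) gives $\mathbb E\xi^k\le k!$. The probability of observing $\xi>L$ is therefore at most
$$e^{-L/2}\,\mathbb E[\xi e^{\xi/2}]\le e^{-L/2}\sum_{k\ge0}(k+1)2^{-k}=4e^{-L/2}.\qquad∎$$

**Proof of Theorem 4.2.** If $\sigma\in\mathcal S_r$ and $\rho$ is any state, then $\sigma-\rho$ has at most $r$ positive eigenvalues. Their sum is $D(\sigma,\rho)$, so
$$D(\sigma,\rho)\le r\|\sigma-\rho\|.\tag{4}$$

For $j\le J$ we have $\eta_{j-1}>\alpha$, so $\lambda_j\le1$. Also $d+L\le dL\le m$. By Lemma 3.2, with conditional probability at least $1-e^{-L}$,
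$$\|\widetilde\rho_j-\rho\|\le\frac{C}{\lambda_j}\sqrt{\frac{dL}m}\le\frac{\eta_j}{2r},\tag{5}$$
provided the constant in $m$ is large enough. This constant does not depend on $C_L$.

*Gentleness.* Let $\rho$ be any state. We have $D(\sigma_0,\rho)\le\eta_0$. If (5) holds and stage $j$ does not stop, then $\|\sigma_j-\rho\|\le\eta_j/r$, so $D(\sigma_j,\rho)\le\eta_j$ by (4).

Given $D(\sigma_{j-1},\rho)\le\eta_{j-1}$, Proposition 4.1 shows that each copy in stage $j$ moves by at most $\lambda_jL\eta_{j-1}=\alpha$, except with probability $4e^{-L/2}$. Given $D(\sigma_J,\rho)\le\eta_J\le\alpha$, every copy in Step 3 moves by at most $\alpha$. The total failure probability is at most $Je^{-L}+4Jme^{-L/2}$. Since $Jm\le Cd^3L^4/\alpha^2$, each term is at most $\delta/2$ for large $C_L$.

*Accuracy.* Let $\rho\in\mathcal S_r$. Then $\|\widetilde\rho_j-\sigma_j\|\le\|\widetilde\rho_j-\rho\|$, so the algorithm stops early with probability at most $\delta/2$. In Step 3, (4) gives $D(\hat\rho,\rho)\le2r\|T-\rho\|$. Integrating the tail bound in Lemma 3.2 gives $\mathbb E\|T-\rho\|^2\le Cd/m'$. Hence
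$$\mathbb E\,D(\hat\rho,\rho)^2\le\varepsilon^2/2+\delta/2\le\varepsilon^2.$$
The number of copies is $Jm+m'$, and $J\le L$. ∎

### B.2 Proofs of Lower Bounds

**Proof of Proposition 4.3.** Let $Z=\operatorname{diag}(1,-1)$ and $\rho_\theta=(I+\theta Z)/2$. Given the past, outcome $y$ has probability $q_y(1+\theta h_y)$, where $|h_y|\le1$ and $\sum_yq_yh_y=0$. Call $y$ *weak* if $|h_y|\le16\alpha$. Let $\mathcal W$ be the event that all observed outcomes are weak. We first show that $\Pr_0(\mathcal W)\ge9/16$.

In case 1, the state returned at $\theta=0$ is $AA^\dagger/\operatorname{tr}AA^\dagger$. It has the same spectrum as $E_y/\operatorname{tr}E_y$. An outcome that is gentle at $\theta=0$ therefore has $|h_y|\le2\alpha$.

For cases 2 and 3, suppose $y$ is gentle at $\theta=0$ and at $\theta=\pm\frac12$. By linearity,
$$\Phi_y(\rho_{1/2})+\Phi_y(\rho_{-1/2})-2\Phi_y(\rho_0)=0.$$
Replacing each $\Phi_y(\rho_\theta)$ by $q_y(1+\theta h_y)\rho_\theta$ changes the left side by at most $8\alpha q_y$ in trace norm, and turns it into $q_yh_yZ/4$. So $y$ is weak. In case 2, the three transcript laws have the same null sets, which gives $\Pr_0(\mathcal W)=1$. In case 3, each outcome law at $0$ is at most twice the law at $\pm\frac12$, which gives $\Pr_0(\mathcal W^c)\le5n\delta\le7/16$.

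Now take $\theta=16\varepsilon\le1/2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and $\sum_y q_yh_y=0$,
$$\sum_{y\text{ weak}}\frac{q_y}{1+\theta h_y}\le1-(1-\theta)\sum_{y\text{ not weak}}q_y+512\theta^2\alpha^2\le1+512\theta^2\alpha^2 .$$
Multiplying over copies and applying Cauchy–Schwarz gives, for every event $\mathcal E$,
$$\Pr\nolimits_0(\mathcal E\cap\mathcal W)^2\le e^{512n\theta^2\alpha^2}\Pr\nolimits_\theta(\mathcal E).$$
Take $\mathcal E=\{D(\hat\rho,\rho_0)<4\varepsilon\}$. Since $D(\rho_0,\rho_\theta)=8\varepsilon$, accuracy gives $\Pr_0(\mathcal E)\ge15/16$ and $\Pr_\theta(\mathcal E)\le1/16$. Hence $e^{512n\theta^2\alpha^2}\ge4$. ∎

**Proof of Theorem 4.4.**

*Step 1: The prior.* Let $k=\lfloor r/2\rfloor$. Fix mutually orthogonal projections $P_0,Q_0$ of rank $k$, and put $\Pi=P_0+Q_0$. For $X=Q_0XP_0$ with $\|X\|\le1/2$, let
$$\rho_X=\frac{\Pi+X+X^\dagger}{2k}\in\mathcal S_r .$$
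For a scale $\zeta\le c$ to be chosen, draw $X$ from the density
$$\varphi(X)\propto e^{-k\|X\|_F^2/\zeta^2}\chi(\|X\|)^2,\qquad\chi(x)=\min\{1,(2-4x)_+\}.$$

Write $\nabla=\partial/\partial\bar X$ and $\operatorname{div}G=\sum_{a,b}\partial G_{ab}/\partial X_{ab}$, using Wirtinger derivatives in the $k^2$ entries of $X$. Under the Gaussian factor alone, $\mathbb E\|X\|^2\le C\zeta^2$. The cutoff therefore retains at least half of the mass. Since $\chi$ is $4$-Lipschitz,
$$\mathbb E\|\nabla\log\varphi\|^2\le Ck^2/\zeta^2.\tag{6}$$

For an outcome $y$, put $q_y=\operatorname{tr}(E_y\Pi)/(2k)$. Its probability satisfies $p_y(X)\ge q_y/2$, and
$$\nabla\log p_y=\frac{Q_0E_yP_0}{2k\,p_y}.$$
This has norm at most one, because $\|Q_0E_yP_0\|\le\sqrt{\operatorname{tr}(E_yQ_0)\operatorname{tr}(E_yP_0)}\le kq_y$.

Let $S_t=\nabla\log\varphi+\sum_{s\le t}\nabla\log p_{y_s}$. For a fixed transcript, the joint density is Lipschitz and compactly supported in $X$. Integration by parts gives
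$$\mathbb E\operatorname{div}G=-\mathbb E\operatorname{tr}(S_t^\dagger G)\tag{7}$$
whenever $G$ is affine in $(X,\bar X)$, with bounded coefficients determined by the transcript through time $t$.

*Step 2: The subspace not yet learned.* Set $\ell=2+\log(2k)$ and $\tau=k^2/(\zeta^2\ell)$. We define decreasing projections $P_t,Q_t$ that depend only on the transcript. For the instrument used at time $t$, let
$$K_y=\frac{Q_{t-1}E_yP_{t-1}}{2k},\qquad V_t=2\sum_y\frac{(K_y+K_y^\dagger)^2}{q_y},\qquad W_t=\sum_{s\le t}V_s .$$
Terms with zero denominator are omitted here and below, as their numerators also vanish. The matrix $W_t$ is block diagonal with respect to $P_0,Q_0$.

Start from $P_{t-1},Q_{t-1}$. While either range contains a unit vector $u$ with $u^\dagger W_tu>\tau$, subtract $uu^\dagger$ from that projection. Call the results $P_t,Q_t$. Once more than $k/2$ vectors have been removed in total, we *stop* and set both projections to zero from then on. The removed vectors are orthonormal, so
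$$\text{stopping implies }\operatorname{tr}W_n>k\tau/2.\tag{8}$$

Given $X$, the matrices $\Xi_t=(K_{y_t}+K_{y_t}^\dagger)/p_{y_t}$ are martingale differences of norm at most one. Their conditional second moments are at most $V_t$. For $0<\theta\le1$, it follows that $\log\mathbb E[e^{\theta\Xi_t}\mid X,\text{past}]\preceq\theta^2V_t$. Under this condition, $\operatorname{tr}\exp(\theta\sum_{s\le t}\Xi_s-\theta^2W_t)$ is a supermartingale (Tropp, 2011). We take the trace on the range of $\Pi$, so its initial value is $2k$.

Let $Y_t$ be the positive part of the largest eigenvalue of the exponent. Then $\Pr(Y_t>x)\le2ke^{-x}$, and so $\mathbb EY_t^2\le\ell^2$. On the range of $P_t+Q_t$, the quadratic form of $W_t$ is at most $\tau$. Restricting the exponent to this range gives
$$\Big\|Q_t\sum_{s\le t}(\nabla\log p_{y_s})\,P_t\Big\|\le\theta\tau+Y_t/\theta .$$
Choose $\theta=\ell\zeta/k\le1$ and add (6). For an absolute constant $C_1$,
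$$\big(\mathbb E\|Q_tS_tP_t\|^2\big)^{1/2}\le C_1k/\zeta .\tag{9}$$

*Step 3: A gentle instrument is nearly scalar on this subspace.* Fix a time $t$ before which we have not stopped. Write $P=P_{t-1}$ and $Q=Q_{t-1}$. Both have rank at least $k/2$. Let $A_i$ range over the Kraus operators of all outcomes at time $t$, and let $\Lambda(\cdot)=\sum_iA_i(\cdot)A_i^\dagger$. Define
$$a_i=\frac{\operatorname{tr}(QA_i)}{\operatorname{tr}Q},\qquad b_i=\frac{\operatorname{tr}(PA_i)}{\operatorname{tr}P},\qquad B_i=(A_i-a_iI)(P+Q).$$
Expanding the squares and using $\sum_iA_i^\dagger A_i=I$ gives
$$\Gamma_t:=\sum_i\Big(\frac{\|B_iQ\|_F^2}{\operatorname{tr}Q}+\frac{\|B_iP\|_F^2}{\operatorname{tr}P}\Big)=2-2\operatorname{Re}\sum_ia_i\bar b_i .$$
Take
$$G=\frac{2k}{\operatorname{tr}P\operatorname{tr}Q}\,Q\big(\Lambda(\rho_X)-\rho_X\big)P ,$$
and set $G=0$ and $\Gamma_t=0$ after stopping. The map $X\mapsto QA_iXA_i^\dagger P$ has divergence $\operatorname{tr}(QA_i)\overline{\operatorname{tr}(PA_i)}$, and the terms in $X^\dagger$ have divergence zero. Hence $\Gamma_t=-2\operatorname{Re}\operatorname{div}G$.

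Also $\|G\|_1\le16D(\Lambda(\rho_X),\rho_X)/k$. By convexity, $\mathbb E\,D(\Lambda(\rho_X),\rho_X)^2\le\alpha^2$. Applying (7) and (9) at time $t-1$, with Cauchy–Schwarz, gives
$$\mathbb E\,\Gamma_t\le32C_1\alpha/\zeta .\tag{10}$$

*Step 4: A nearly scalar instrument learns little.* Since $QP=0$,
$$QA_i^\dagger A_iP=\bar a_i\,QB_iP+QB_i^\dagger A_iP .$$
We have $|a_i|\le\|A_i\Pi\|_F$, so this matrix has Frobenius norm at most $2\|B_i\|_F\|A_i\Pi\|_F$. Cauchy–Schwarz over the Kraus operators of each outcome now gives
$$\operatorname{tr}V_t=4\sum_y\frac{\|K_y\|_F^2}{q_y}\le\frac2k\sum_i\frac{\|QA_i^\dagger A_iP\|_F^2}{\|A_i\Pi\|_F^2}\le\frac8k\sum_i\|B_i\|_F^2\le8\Gamma_t .$$
By (8), (10) and Markov's inequality,
$$\Pr(\text{stop})\le512\,C_1\,n\alpha\zeta\ell/k^3.\tag{11}$$

*Step 5: An accurate protocol must stop.* On the event of not stopping, take
$$G=\frac{2k}{\operatorname{tr}P_n\operatorname{tr}Q_n}\,Q_n(\hat\rho-\rho_X)P_n,$$
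and take $G=0$ otherwise. Then $\operatorname{div}G=-\mathbf 1\{\text{no stop}\}$ and $\|G\|_1\le16D(\hat\rho,\rho_X)/k$. By (7) and (9), $\Pr(\text{no stop})\le16C_1\varepsilon/\zeta$.

Choose $\zeta=32C_1\varepsilon$, which is admissible for $\varepsilon\le c$. Then $\Pr(\text{stop})\ge1/2$, and (11) gives $n\ge ck^3/(\alpha\varepsilon\ell)$. Finally, $k\ge r/3$ and $\ell\le C\log r$. ∎

## C Proofs from Section 5: Pure States

### C.1 Proof of Theorem 5.1

Let $\rho=\psi\psi^\dagger$. The operators (2) form an instrument, because $\mathbb Eg=0$ and $\mathbb Egg^\dagger=I$ under the base measure. Put $z=g^\dagger\psi$. The outcome density is
$$\frac{\|\psi+\lambda zu\|^2}{1+\lambda^2}\le1+|z|^2 .$$
It depends on $g$ only through $z$, so the component of $g$ orthogonal to $\psi$ remains standard Gaussian. The variable $z$ is sub-Gaussian, with $\Pr(|z|^2>x)\le(x+2)e^{-x}$. Expanding the density shows that the outcome has mean $\lambda\rho u/(1+\lambda^2)$.

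*One step.* A *step from $u$ at radius $\eta\in[\alpha,1]$* measures $m=\lceil CdL^2/\alpha^2\rceil$ copies with $\lambda=\alpha/(2\eta\sqrt L)$. It computes $w=\frac{1+\lambda^2}{\lambda m}\sum_ig_i$ and returns $w/\|w\|$. By sub-Gaussian concentration, with probability at least $1-e^{-L}$,
$$w=\rho u+\nu\psi+\nu_\perp,\qquad|\nu|\le\frac{\eta}{20\sqrt d},\qquad\nu_\perp\perp\psi,\qquad\|\nu_\perp\|\le\frac\eta{20}.\tag{12}$$
Suppose $D(uu^\dagger,\rho)\le\eta$ and $|z|^2\le L$. Then $\lambda|z|\le1/2$, and the copy moves by
$$\frac{\lambda|z|\,D(uu^\dagger,\rho)}{\|\psi+\lambda zu\|}\le2\lambda\sqrt L\,\eta=\alpha .$$

The protocol below takes at most $CL^2$ steps. For large $C_L$, with probability at least $1-\delta/2$, (12) holds in all of them and $|z|^2\le L$ for all their copies. We work on this event.

*Finding a start.* Draw $\lceil L\rceil$ independent uniform unit vectors. From each, iterate $\lceil\log_2d\rceil+2$ steps at radius $1$.

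Let $b=|\psi^\dagger u|$. A uniform start has $b\ge1/(2\sqrt d)$ with probability at least $3/4$. So some start does, except with probability $4^{-L}\le\delta/2$. When $b\ge1/(2\sqrt d)$, (12) gives $|\psi^\dagger w|\ge0.9b$ and $\|\nu_\perp\|\le1/20$. The next overlap is then at least
$$\frac{18b}{\sqrt{1+(18b)^2}}\ge\min\{2b,\,0.9\}.$$
That run therefore has overlap at least $0.9$ before its last step, and its last step has $\|w\|\ge0.85$.

Let $u_1=w/\|w\|$ for the longest $w$ among all runs. Then $D(u_1u_1^\dagger,\rho)=\|\nu_\perp\|/\|w\|\le\eta_1$.

*Halving the radius.* For $j=2,\dots,J$, obtain $u_j$ by one step from $u_{j-1}$ at radius $\eta_{j-1}$. Inductively, the overlap of $u_{j-1}$ is at least $\sqrt3/2$, and (12) gives
$$D(u_ju_j^\dagger,\rho)\le\frac{\eta_{j-1}/20}{\sqrt3/2-1/20}\le\eta_j .$$

Finish with Step 3 of Algorithm 1, using $r=1$ and $\sigma_J=u_Ju_J^\dagger$. Each outcome there has the single Kraus operator $\sqrt d\,u_Jv^\dagger$. Gentleness and accuracy of this step follow as in Theorem 4.2. The earlier steps use at most $CdL^4/\alpha^2$ copies. ∎

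### C.2 Proof of Lemma 5.2

We find a parallelepiped with vertices in prescribed sets, using the Cauchy–Schwarz argument behind the uniformity norms of Gowers (2001). Draw six independent standard Gaussian vectors $g_j^b\in\mathbb R^d$, for $j\in\{1,2,3\}$ and $b\in\{0,1\}$. For $\omega\in\{0,1\}^3$, put
$$x_\omega=(g_1^{\omega_1}+g_2^{\omega_2}+g_3^{\omega_3})/\sqrt3 .$$
Call this cube *well conditioned* if the $d\times6$ matrix of the $g_j^b$ has all singular values in $[\sqrt d/2,2\sqrt d]$. This fails with probability at most $e^{-cd}$, which is less than $\gamma^{24}$ for small $c_0$.

*The function $p$ is nearly constant on a well-conditioned cube.* Each term in the expansion of $x_\omega x_\omega^\top$ depends on at most two coordinates of $\omega$. Hence $\sum_\omega(-1)^{|\omega|}x_\omega x_\omega^\top=0$. Apply $\Phi$ and use $\|x_\omega\|^2\le4d$ to obtain
$$\Big\|\sum_\omega(-1)^{|\omega|}p(x_\omega)\,x_\omega x_\omega^\top\Big\|_1\le32d\,\max_\omega e(x_\omega).$$
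The basis dual to the $g_j^b$ in their span has vectors of norm at most $2/\sqrt d$. Multiply on the left and right by the duals of $g_2^b$ and $g_3^{b'}$. This gives $|p(x_{0bb'})-p(x_{1bb'})|\le384\max_\omega e(x_\omega)$. The same bound holds along every edge, so
$$|p(x_\omega)-p(x_{\omega'})|\le1152\max_{\omega''}e(x_{\omega''})\quad\text{for all }\omega,\omega'.\tag{13}$$

*Two sets $A,B$ of measure at least $\gamma$ contain opposite faces of a well-conditioned cube.* Reverse hypercontractivity (Borell, 1982) gives $\Pr(x\in A,\,x'\in B)\ge\gamma^{2/(1-\varrho)}$ for $\varrho$-correlated standard Gaussians with $0\le\varrho<1$. With $\varrho=2/3$, we get $\Pr(x_{000}\in A,\,x_{100}\in B)\ge\gamma^6$.

Fix $g_1^0,g_1^1$, and let $F(g_2^0,g_3^0)$ be the indicator of this event. Two applications of Cauchy–Schwarz give $\mathbb E\prod_{b,b'}F(g_2^b,g_3^{b'})\ge(\mathbb EF)^4$. Averaging over $g_1^0,g_1^1$ by Jensen's inequality, the two faces lie in $A$ and $B$ with probability at least $\gamma^{24}$. Some such cube is therefore well conditioned.

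*Choice of $q$.* Choose $e_*$ with $\Pr(e<e_*)\le2\gamma\le\Pr(e\le e_*)$. Let $q$ be a median of $p$ on $\{e\le e_*\}$. Put
$$A=\{e\le e_*,\ p\le q\},\qquad B=\{e\ge e_*,\ p>q+1152e\}.$$
The set $A$ has measure at least $\gamma$. Suppose $B$ does too, and take a cube as above. The maximum of $e$ over its vertices is attained at some $x\in B$. Comparing $x$ with a vertex in $A$, (13) gives $p(x)\le q+1152e(x)$, a contradiction.

So $B$ has measure less than $\gamma$. By the symmetric argument, so does $\{e\ge e_*,\ p<q-1152e\}$. Together with $\{e<e_*\}$, these sets have measure at most $4\gamma$. ∎

### C.3 Proof of Theorem 5.3

Any estimate of a Haar-random pure state from $n$ copies has mean fidelity at most $(n+1)/(n+d)$ (Bruß and Macchiavello, 1999). Rounding $\hat\rho$ to the nearest pure state at most doubles its error. Hence $4\varepsilon^2\ge(d-1)/(n+d)$, which gives $n\ge cd/\varepsilon^2$.

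For the other term, suppose $n\le c'd/\alpha^2$ for a small absolute constant $c'$. Draw $x\sim N(0,I_d)$ and run the protocol on $\psi_x$. Since $d\ge C\log(1/\alpha)$, we may assume that $2d\sqrt\gamma\le\alpha^2$.

*A reference law.* Fix the transcript $h$ before some step. Apply Lemma 5.2 to each $\Phi_y$, obtaining a number $q_y$ and an exceptional set. Call $y$ *exceptional for $x$* if $x$ lies in that set. The numbers $\bar p_y=\operatorname{tr}E_y/d$ form a probability distribution, and both $p_y(x)$ and $q_y$ are at most $d\bar p_y$.

Let $N(h)$ be the set of $x$ whose exceptional outcomes have $\bar p$-mass above $2\sqrt\gamma$. By Markov's inequality, $N(h)$ has measure at most $2\sqrt\gamma$. For $x\notin N(h)$, the exceptional outcomes have mass at most $2d\sqrt\gamma$ under both $p(x)$ and $q$.

Let $\hat q$ be $q$ normalized to total mass one, or $\bar p$ if $q$ has mass zero. Under the *reference law* $\Pr_{\rm ref}$, each outcome is drawn from $\hat q$. The transcript is then independent of $x$.

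*Regular steps.* Call a step *regular* if all of the following hold:

1. $x\notin N(h)$.
2. Given $x$ and $h$, the copy moves by more than $\alpha$ with probability at most $\alpha^2$.
3. The outcome lies in the set $\mathcal G$ of nonexceptional outcomes that have $p_y(x)>0$ and move the copy by at most $\alpha$.

Suppose conditions 1 and 2 hold, and write $p=p(x)$. Then $p(\mathcal G^c)\le2\alpha^2$. Lemma 5.2 gives $q_y\le Cp_y$ for every nonexceptional $y$, so $q(\mathcal G^c)\le C\alpha^2$. On $\mathcal G$, it gives $|p_y-q_y|\le C\alpha p_y$.

Consequently, $q$ has total mass $1\pm C\alpha$. It follows that $\hat q(\mathcal G)\ge1-C\alpha^2$, and that $|p_y/\hat q_y-1|\le C\alpha$ on $\mathcal G$. Therefore
$$\sum_{y\in\mathcal G}\frac{p_y^2}{\hat q_y}=2p(\mathcal G)-\hat q(\mathcal G)+\sum_{y\in\mathcal G}\hat q_y\Big(\frac{p_y}{\hat q_y}-1\Big)^2\le1+C\alpha^2 .$$

For small $c'$, we have $(1+C\alpha^2)^n\le\gamma^{-1/4}$. By Cauchy–Schwarz, every event $\mathcal E$ determined by $x$ and the transcript through time $t$ satisfies
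$$\Pr(\mathcal E,\text{ steps }1,\dots,t\text{ regular})\le\gamma^{-1/8}\Pr\nolimits_{\rm ref}(\mathcal E)^{1/2}.\tag{14}$$

*Conclusion.* Consider the first irregular step, if there is one.

- It violates condition 1 with probability at most $2n\gamma^{1/8}$, by (14).
- It violates condition 2 with probability at most $n\delta/\alpha^2\le c'$, by Markov's inequality.
- It violates only condition 3 with probability at most $\delta+2nd\sqrt\gamma$.

Let $\mathcal E=\{D(\hat\rho,\psi_x)\le1/2\}$. This event implies $x^\top\hat\rho x\ge\|x\|^2/2$. For a fixed state $\hat\rho$, convexity gives $\mathbb Ee^{x^\top\hat\rho x/4}\le\sqrt2$. Also $\Pr(\|x\|^2\le d/2)\le e^{-d/16}$. Hence $\Pr_{\rm ref}(\mathcal E)\le3e^{-d/16}\le\sqrt\gamma$, and (14) gives
$$\Pr(\mathcal E)\le(2n+1)\gamma^{1/8}+2nd\sqrt\gamma+c'+\delta<3/4,$$
where we used $d\ge C\log(1/\alpha)$. Accuracy $\varepsilon\le1/4$ requires $\Pr(\mathcal E)\ge3/4$, a contradiction. ∎

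## D Proofs from Section 6: Extensions

**Proof of Corollary 6.1.** We use a minimum distance estimate (Yatracos, 1985). Put $\varepsilon_0=\min(\alpha,\varepsilon)/12$. For each ordered pair of net states, take a top unit eigenvector of their difference. Let $\|M\|_*$ be the maximum of $|u^\dagger Mu|$ over these at most $N^2$ vectors. For net states $\sigma,\sigma'$, we have $\|\sigma-\sigma'\|_*=D(\sigma,\sigma')$.

Let $\sigma$ minimize $\|\widetilde\rho-\sigma\|_*$ over the net. Comparing it with a net state within $\varepsilon_0$ of $\rho\in\mathcal C$ gives
$$D(\sigma,\rho)\le2\|\widetilde\rho-\rho\|_*+3\varepsilon_0 .$$

Run Algorithm 1 with this estimate and without the stopping test. Use $m=\lceil CL^3\log N/\alpha^2\rceil$ and $m'=\lceil C\log N/\varepsilon^2\rceil$. The first bound of Lemma 3.2 and a union bound give $\|\widetilde\rho_j-\rho\|_*\le\eta_j/4$ with probability at least $1-e^{-L}$. Since $3\varepsilon_0\le\eta_J/2$, this yields $D(\sigma_j,\rho)\le\eta_j$. Gentleness then follows as in Theorem 4.2.

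In the final step, $\mathbb E\|T-\rho\|_*^2\le C\log N/m'\le\varepsilon^2/16$. The root mean square error is therefore at most $\varepsilon/2+\varepsilon/4\le\varepsilon$. ∎
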